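# A Short Proof of the Error Bounds for the Generalized Dantzig Selector in Scalar-on-Image Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Dantzig selector of Liao, Sun, Hao and Zhang estimates a sparse and smooth coefficient surface in scalar-on-image regression. Its theory consists of five non-asymptotic error bounds, obtained under three design conditions through eight lemmas. We derive all five from one elementary lemma and one short argument. The simplification comes from measuring the Dantzig constraint in the Euclidean norm, so that no $\ell_1$ error bound, block decomposition or convex decomposition is needed. The proof is self-contained and keeps the same tuning parameter and probability. It also gives more. For $p$ basis functions, $L\ge p$ penalized coordinates and sparsity $S$, the factors $\sqrt{LS}$ and $S\sqrt L$ in the original bounds are replaced by $\sqrt p$.

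# 1 INTRODUCTION

Scalar-on-image regression explains a real response by a predictor observed over a planar domain. Given images $x_i$ on $\Omega=[0,1]^2$, the linear model without intercept is

$$y_i=\iint_\Omega x_i(t,s)\beta(t,s)\,dt\,ds+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

An estimate of $\beta$ is easiest to interpret when it vanishes on irrelevant regions and is smooth elsewhere. For univariate predictors, James et al. (2009) obtained such estimates by applying the Dantzig selector (Candes and Tao, 2007) to a linear transformation of the basis coefficients. Their error bounds concern invertible transformations. Liao et al. (2025) introduced a generalized Dantzig selector (GDS) for images, whose analysis allows a rectangular transformation. Their main result, Theorem 2, bounds the estimation and prediction errors under restricted eigenvalue (RE) conditions. Their Theorem 1 does so under a restricted orthogonality condition.

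Their proofs, the only ones of these theorems that we know, follow Bickel et al. (2009) and Candes and Tao (2007). The constraint is first converted into an $\ell_\infty$ bound in the transformed coordinates, and the argument then splits into three. The first RE condition is handled through an $\ell_1$ error bound. The second needs an enlarged index set and a tail estimate. Restricted orthogonality needs a projection and a partition of the error into sorted blocks.

The literature on ordinary sparse regression offers shortcuts for some of these steps. Cai et al. (2010, proof of Theorem 1) use the fact that the $S$ largest coordinates of the error carry at least half of its squared length, and we borrow that step. Zhou (2009, Proposition A.1) uses the same coordinates to show that the two RE constants agree within a factor $\sqrt2$. Cai and Zhang (2013) showed that restricted isometry and orthogonality constants of order $S$ suffice, with a sharp threshold. Xu and Xu (2013) gave a simple derivation of that result from a decomposition of a vector into a convex combination of sparse vectors; see also Cai and Zhang (2014, Lemma 1.1).

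We show that the conversion to an $\ell_\infty$ bound can be skipped, and that the three arguments then become one. The constraint bounds the Euclidean length of a vector with $p$ coordinates, and Euclidean length passes directly through the transformation. This costs a factor $\sqrt p$, no more than the $\sqrt L$ already present in the bounds to be proved. What remains is a single inequality, Lemma 1, which takes a few lines under the RE condition. Under restricted orthogonality it takes one further estimate, the classical bound for the continuous knapsack problem (Dantzig, 1957). That estimate is the dual form of the convex decomposition, and we verify it directly. The Gaussian union bound and the cone inequality are standard (Donoho and Huo, 2001; Candes and Tao, 2007), and we include their proofs.

Section 2 describes the estimator, Section 3 states the bounds, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

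# 2 METHODOLOGY

## 2.1 Notations

We keep the notation of Liao et al. (2025). For $v\in\mathbb R^n$, put $\|v\|_n=\|v\|_{\ell_2}/\sqrt n$. For a vector $h$ and an index set $\mathcal T$, the vector $h_{\mathcal T}$ agrees with $h$ on $\mathcal T$ and vanishes on the complement $\mathcal T^c$. A vector is *$S$-sparse* if at most $S$ of its entries are nonzero. "Largest entries" refers to absolute value, with ties broken arbitrarily.

## 2.2 Basis Representation

Fix basis functions $b=(b_1,\dots,b_p)^\top$ in $L_2(\Omega)$, and let $b^\top\eta^*$ be the orthogonal projection of $\beta\in L_2(\Omega)$ onto their span. Set

$$\mathcal E_b=\|\beta-b^\top\eta^*\|_{L_2(\Omega)},\qquad C_b=\Big(\sum_{j=1}^p\|b_j\|_{L_2(\Omega)}^2\Big)^{1/2}.$$

The images are treated as fixed. The design matrix $X$ and the mean vector $\mu$ have entries

$$X_{ij}=\iint_\Omega x_ib_j\,dt\,ds,\qquad \mu_i=\iint_\Omega x_i\beta\,dt\,ds.$$

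Write $N_j=\|X_{\cdot j}\|_n>0$ for the column norms, $N=\operatorname{diag}(N_1,\dots,N_p)$ and $N_{\max}=\max_jN_j$.

## 2.3 The Generalized Dantzig Selector

Let $A\in\mathbb R^{L\times p}$ have full column rank, so that $p\le L$ and its smallest singular value $\sigma_{\min}(A)$ is positive. The GDS is any solution $\hat\eta$ of

$$\min_{\eta\in\mathbb R^p}\|A\eta\|_{\ell_1}\quad\text{subject to}\quad\Big\|\frac1nN^{-1}X^\top(y-X\eta)\Big\|_{\ell_\infty}\le\lambda. \tag{2}$$

It gives the estimates $\hat\beta=b^\top\hat\eta$ and $\hat\mu=X\hat\eta$. In the application to images, $A\eta$ lists weighted grid values of $b^\top\eta$ together with their finite differences. The error bounds do not use this structure.

As in the original analysis, an intercept is removed by centering, after which $x_i$ denotes the centered image. The columns of $X$ then sum to zero, so adding a constant vector to $y$ leaves (2) unchanged. Model (1) therefore covers this case.

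# 3 THEORETICAL ANALYSIS

## 3.1 Preliminaries

The pseudoinverse $A^+=(A^\top A)^{-1}A^\top$ satisfies $A^+A=I_p$ and has operator norm $1/\sigma_{\min}(A)$. The design conditions concern the matrices

$$V=XA^+,\qquad G=V^\top V/n.$$

Throughout, $S$ is an integer with $1\le S\le L$.

**Definition 1** (Sparse Constants). The constant $\phi_S$ is the minimum of $c^\top Gc$ over $S$-sparse unit vectors $c$. For $S+S'\le L$, the constant $\theta_{S,S'}$ is the maximum of $|c^\top Gc'|$ over unit vectors with disjoint supports, where $c$ is $S$-sparse and $c'$ is $S'$-sparse.

**Definition 2** (Restricted Eigenvalues). Taking minima over all $|\mathcal T|\le S$ and $h\ne0$ with $\|h_{\mathcal T^c}\|_{\ell_1}\le\|h_{\mathcal T}\|_{\ell_1}$, put

$$\kappa_1(S)=\min\frac{\|Vh\|_n}{\|h_{\mathcal T}\|_{\ell_2}},\qquad \kappa_2(S,S)=\min\frac{\|Vh\|_n}{\|h_{\mathcal T\cup\mathcal T'}\|_{\ell_2}}.$$

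In the second expression, $2S\le L$ and $\mathcal T'$ indexes the $S$ largest entries of $h$ outside $\mathcal T$.

Whenever the quantities are defined, these definitions give

$$\phi_S\ge\phi_{2S},\qquad\theta_{S,S}\le\theta_{S,2S},\qquad\kappa_1(S)\ge\kappa_2(S,S). \tag{3}$$

## 3.2 Non-asymptotic Error Bound

The assumptions are those of Liao et al. (2025), with the same labels.

**(A1)** $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$.

**(A2)** $\|x_i\|_{L_2(\Omega)}\le M$ for every $i$.

**(A3)** $\gamma^*=A\eta^*$ is $S$-sparse.

**(A4)** $\phi_{2S}>\theta_{S,2S}$.

**(A5)** $\kappa_1(S)>0$.

**(A6)** $\kappa_2(S,S)>0$.

In place of (A4) we need only the following condition, which it implies by (3).

**(A4′)** $2S\le L$ and $\phi_S>\theta_{S,S}$.

**Theorem 1.** *Let (A1)–(A3) hold. Suppose either that (A5) holds and $\rho=\kappa_1^2(S)$, or that (A4′) holds and $\rho=\phi_S-\theta_{S,S}$. Take $C>\sqrt2$ and*

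$$\lambda=C\sigma\sqrt{\frac{\log p}{n}}+M\mathcal E_b.$$

*With probability at least $1-p^{1-C^2/2}$, every solution of (2) satisfies*

$$\|\hat\beta-\beta\|_{L_2(\Omega)}\le\frac{4C_b\sqrt p\,N_{\max}}{\rho\,\sigma_{\min}^2(A)}\,\lambda+\mathcal E_b \tag{4}$$

*and*

$$\|\hat\mu-\mu\|_n\le\frac{\sqrt{8p}\,N_{\max}}{\sqrt\rho\,\sigma_{\min}(A)}\,\lambda+M\mathcal E_b. \tag{5}$$

Enlarging the right-hand sides by means of $p\le L$, $S\ge1$ and (3) gives both original theorems with their exact constants.

**Corollary 1** (Theorems 1 and 2 of Liao et al., 2025). *Let (A1)–(A3) hold, take $\lambda$ as above, and write $K=\sqrt L\,N_{\max}\lambda/\sigma_{\min}(A)$. The following statements hold with probability at least $1-p^{1-C^2/2}$.*

*(i) Under (A4),*

$$\|\hat\beta-\beta\|_{L_2(\Omega)}\le\frac{4C_bK\sqrt S}{(\phi_{2S}-\theta_{S,2S})\,\sigma_{\min}(A)}+\mathcal E_b,\qquad \|\hat\mu-\mu\|_n\le\frac{4K\sqrt S}{\sqrt{\phi_{2S}-\theta_{S,2S}}}+M\mathcal E_b.$$

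*(ii) Under (A5),*

$$\|\hat\beta-\beta\|_{L_2(\Omega)}\le\frac{8C_bKS}{\kappa_1^2(S)\,\sigma_{\min}(A)}+\mathcal E_b,\qquad \|\hat\mu-\mu\|_n\le\frac{4K\sqrt S}{\kappa_1(S)}+M\mathcal E_b.$$

*(iii) Under (A6),*

$$\|\hat\beta-\beta\|_{L_2(\Omega)}\le\frac{8C_bK\sqrt S}{\kappa_2^2(S,S)\,\sigma_{\min}(A)}+\mathcal E_b.$$

*Remark* (Comparison with Liao et al. (2025)). The five inequalities of Corollary 1 are, in order, (9)–(13) of that paper. We retain its feasibility argument (Lemma 1 there) and the cone inequality (part of Lemma 2 there). The following parts of its proof are no longer needed:

- the reformulated program and the induced $\ell_1$ and $\ell_\infty$ matrix norms (Lemma 3);
- the $\ell_1$ error bound (Lemma 7);
- the tail series and the separate argument for $\kappa_2$ (Lemmas 2 and 8);
- the projection and block argument (Lemmas 4–6).

*Remark* (On the factor $\sqrt p$). Each leading term in Corollary 1 exceeds its counterpart in Theorem 1 by a factor of at least $\sqrt{LS/p}$. Sparsity enters (4) and (5) only through $\rho$. Over all matrices $A$ of full column rank, (5) is sharp up to an absolute constant; see Section S2.2.

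# 4 DISCUSSION

The error bounds for the GDS rest on two facts about the transformed error $h=A(\hat\eta-\eta^*)$. Feasibility bounds $\|Gh\|_{\ell_2}$, and optimality places $h$ in a cone on which $\rho\|h\|_{\ell_2}\le2\|Gh\|_{\ell_2}$.

There are two limitations. First, particular transformations admit better rates. For $A=I_p$, the classical analysis gives $\sqrt S$ in place of $\sqrt p$, which neither Theorem 1 nor Corollary 1 recovers. Second, the conditions on $V$ are restrictive when $A$ contains both grid values and their differences. Section S2.1 explains this and gives a weaker condition under which the same proof works.

# SUPPLEMENTARY MATERIAL

# S1 PROOFS

We prove one deterministic lemma and then Theorem 1. Case 2 of the lemma is not needed for parts (ii) and (iii) of Corollary 1, which form the main theorem of Liao et al. (2025).

## S1.1 Lemma 1

**Lemma 1.** *Let $\rho$ be as in Theorem 1, and let $\mathcal T$ index the $S$ largest entries of $h\in\mathbb R^L$. If $\|h_{\mathcal T^c}\|_{\ell_1}\le\|h_{\mathcal T}\|_{\ell_1}$, then*

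$$\rho\|h\|_{\ell_2}\le2\|Gh\|_{\ell_2}.$$

*Proof of Lemma 1.* Put $a=\|h_{\mathcal T}\|_{\ell_1}/S$. The choice of $\mathcal T$, the hypothesis and the Cauchy–Schwarz inequality give, respectively,

$$\|h_{\mathcal T^c}\|_{\ell_\infty}\le a,\qquad\|h_{\mathcal T^c}\|_{\ell_1}\le Sa,\qquad\sqrt S\,a\le\|h_{\mathcal T}\|_{\ell_2}. \tag{S1}$$

Hence $\|h\|_{\ell_2}^2\le\|h_{\mathcal T}\|_{\ell_2}^2+Sa^2\le2\|h_{\mathcal T}\|_{\ell_2}^2$, and it suffices to show that

$$\rho\|h_{\mathcal T}\|_{\ell_2}^2\le\|h\|_{\ell_2}\|Gh\|_{\ell_2}. \tag{S2}$$

*Case 1: (A5).* By Definition 2, $\rho\|h_{\mathcal T}\|_{\ell_2}^2\le h^\top Gh$, which gives (S2).

*Case 2: (A4′).* Put $g=Gh_{\mathcal T}$, let $\mathcal U$ index the $S$ largest entries of $g$ outside $\mathcal T$, and let $\tau=\min_{j\in\mathcal U}|g_j|$. Since $\|g_{\mathcal U}\|_{\ell_2}^2=g_{\mathcal U}^\top Gh_{\mathcal T}$, Definition 1 gives $\|g_{\mathcal U}\|_{\ell_2}\le\theta_{S,S}\|h_{\mathcal T}\|_{\ell_2}$. We have $|g_j|\ge\tau$ on $\mathcal U$ and $|g_j|\le\tau$ on the rest of $\mathcal T^c$, so by (S1),

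$$\begin{aligned}|g^\top h_{\mathcal T^c}|&\le\tau\|h_{\mathcal T^c}\|_{\ell_1}+\sum_{j\in\mathcal U}(|g_j|-\tau)|h_j|\\&\le\tau Sa+a\big(\|g_{\mathcal U}\|_{\ell_1}-S\tau\big)\le\sqrt S\,a\,\|g_{\mathcal U}\|_{\ell_2}\le\theta_{S,S}\|h_{\mathcal T}\|_{\ell_2}^2.\end{aligned}$$

Thus $h_{\mathcal T}^\top Gh=h_{\mathcal T}^\top Gh_{\mathcal T}+g^\top h_{\mathcal T^c}\ge(\phi_S-\theta_{S,S})\|h_{\mathcal T}\|_{\ell_2}^2$, which gives (S2). □

## S1.2 Proof of Theorem 1

*Feasibility.* Let $v=\mu-X\eta^*$. Then $v_i=\iint_\Omega x_i(\beta-b^\top\eta^*)\,dt\,ds$, so $\|v\|_n\le M\mathcal E_b$ by (A2). At $\eta^*$, the $j$th coordinate in the constraint of (2) is

$$\frac{X_{\cdot j}^\top v}{nN_j}+\frac{X_{\cdot j}^\top\epsilon}{nN_j}.$$

The first term is at most $\|v\|_n$ in absolute value, and the second has law $\mathcal N(0,\sigma^2/n)$. Apply the standard normal tail bound $\mathbb P(|Z|>z)\le e^{-z^2/2}$ with $z=C\sqrt{\log p}$, and sum over $j$. This shows that $\eta^*$ is feasible with probability at least $1-p^{1-C^2/2}$. We work on this event and put $u=\hat\eta-\eta^*$ and $h=Au$, so that $Vh=Xu$.

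*The cone.* Let $\mathcal T_0$ be the support of $\gamma^*$, and let $\mathcal T$ index the $S$ largest entries of $h$. By optimality and the triangle inequality,

$$0\ge\|\gamma^*+h\|_{\ell_1}-\|\gamma^*\|_{\ell_1}\ge\|h\|_{\ell_1}-2\|h_{\mathcal T_0}\|_{\ell_1}\ge\|h\|_{\ell_1}-2\|h_{\mathcal T}\|_{\ell_1}.$$

So $h$ satisfies the hypothesis of Lemma 1.

*The Euclidean bound.* Both $\hat\eta$ and $\eta^*$ are feasible, so each of the $p$ entries of $X^\top Xu/n$ is at most $2N_{\max}\lambda$ in absolute value. Since $Gh=(A^+)^\top X^\top Xu/n$,

$$\|Gh\|_{\ell_2}\le r:=\frac{2\sqrt p\,N_{\max}\lambda}{\sigma_{\min}(A)}.$$

Lemma 1 gives $\|h\|_{\ell_2}\le2r/\rho$, and therefore

$$\|u\|_{\ell_2}\le\frac{2r}{\rho\,\sigma_{\min}(A)},\qquad\|Xu\|_n^2=h^\top Gh\le\frac{2r^2}{\rho}.$$

Finally, the triangle and Cauchy–Schwarz inequalities give

$$\|\hat\beta-\beta\|_{L_2(\Omega)}\le C_b\|u\|_{\ell_2}+\mathcal E_b,\qquad\|\hat\mu-\mu\|_n\le\|Xu\|_n+M\mathcal E_b.$$

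Substitution yields (4) and (5). □

# S2 DISCUSSION ON THE CONDITIONS AND THE RATE

Nothing in this section is used in the proofs above.

## S2.1 A Weaker RE Condition

Suppose that some set of at most $2S$ rows of $A$ is linearly dependent. Then $A^\top z=0$ for a nonzero $2S$-sparse vector $z$, so $A^+z=0$ and $Gz=0$. Every $2S$-sparse vector satisfies the cone hypothesis of Lemma 1. Hence (A4′) and (A5) both fail, whatever $X$ is, and so do (A4) and (A6).

This applies when $A$ lists grid values together with their differences of order $d$ along one axis. Each such difference is a combination of $d+1$ grid values, so the conditions fail once $2S\ge d+2$.

The proof of Theorem 1, however, applies Lemma 1 only to a vector $h=Au$, for which $h^\top Gh=\|Xu\|_n^2$. By the argument of Case 1, the bounds (4) and (5) hold under (A1)–(A3), with the same $\lambda$ and probability, for any $\rho>0$ such that

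$$\rho\|(Au)_{\mathcal T}\|_{\ell_2}^2\le\|Xu\|_n^2\quad\text{whenever }|\mathcal T|\le S\text{ and }\|(Au)_{\mathcal T^c}\|_{\ell_1}\le\|(Au)_{\mathcal T}\|_{\ell_1}.$$

Condition (A5) implies this with $\rho=\kappa_1^2(S)$. It also holds for every $S$ when $X$ has full column rank, with $\rho=\sigma_{\min}^2(X)/(n\sigma_{\max}^2(A))$.

## S2.2 Illustrative Example for the Rate

Let $n>p\ge2$, let the $b_j$ be orthonormal, and take $x_i=\sum_jX_{ij}b_j$ with $X^\top X/n=I_p$. Let $A$ be an orthogonal matrix with first row $(1,\dots,1)/\sqrt p$. Take $C>\sqrt8$, $\lambda=C\sigma\sqrt{(\log p)/n}$ and $\beta=\lambda\sum_jb_j$. Then $\mathcal E_b=0$, $A\eta^*=(\sqrt p\,\lambda,0,\dots,0)^\top$ and $G=I_p$. Theorem 1 applies with $S=\rho=N_{\max}=\sigma_{\min}(A)=1$.

With probability at least $1-p^{1-C^2/8}$, we have $\|X^\top\epsilon/n\|_{\ell_\infty}\le\lambda/2$. On this event $\eta^*/2$ is feasible, so $\|\hat\eta\|_{\ell_2}\le\|A\hat\eta\|_{\ell_1}\le\sqrt p\,\lambda/2$. Since $\|\eta^*\|_{\ell_2}=\sqrt p\,\lambda$,

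$$\|\hat\mu-\mu\|_n=\|\hat\eta-\eta^*\|_{\ell_2}\ge\tfrac12\sqrt p\,\lambda.$$

The upper bound (5) equals $\sqrt{8p}\,\lambda$ here. Thus the factor $\sqrt p$ in (5) cannot be reduced in order without further assumptions, for instance on the structure of $A$.
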